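\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\xc}{xc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Linear Programs for Stieltjes Quadratics with Indicators]{Compact Linear Programs for Stieltjes Quadratic Minimization with Indicator Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a Stieltjes quadratic function with indicator variables, the model behind sparse inference in Gaussian Markov random fields (MRFs). We show that if the linear term has one sign and the bounds are not binding, then the problem is solved exactly by one linear program with $n^2+n$ variables, whose coefficients are the input data. No assumption on the graph or the conditioning of the matrix is needed. The same construction replaces the exponentially many polymatroid inequalities for the Stieltjes polytope by $\bigO{n^3}$ linear inequalities. For arbitrary signs and bounds we give an exact formulation of size $\bigO{4^qn^2}$, where $q$ counts the variables that fail a simple sign test. Finally, a single pair of positive off-diagonal entries makes the problem NP-hard and rules out linear formulations of polynomial size.
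\end{abstract}

\section{Introduction}
Given $\bm a,\bm d\in\R^n$, this paper is concerned with the problem
\begin{equation}\label{eq:intro}
\min_{\bm x\in\R^n,\,\bm z\in\{0,1\}^n}\Big\{\tfrac12\bm x^\top\bm Q\bm x-\bm a^\top\bm x+\bm d^\top\bm z:\ \ell_iz_i\le x_i\le u_iz_i\ \ \forall i\Big\},
\end{equation}
where:
\begin{enumerate}
\item $\bm Q$ is a \emph{Stieltjes} matrix, i.e., symmetric and positive definite with nonpositive off-diagonal entries;
\item the bounds $\bm\ell\le\bm u$ may be infinite, and $0\cdot(\pm\infty)=0$.
\end{enumerate}
Write $f(\bm x)=\frac12\bm x^\top\bm Q\bm x-\bm a^\top\bm x$, and let $v(\bm z)$ be the minimum of $f$ over the points $\bm x$ that are feasible for a given binary $\bm z$. Solving \eqref{eq:intro} amounts to minimizing $t+\bm d^\top\bm z$ over the polyhedron
\[
\set H=\conv\{(\bm z,t)\in\{0,1\}^n\times\R:\ t\ge v(\bm z)\}.
\]

Atamt\"urk and G\'omez \cite{AG} proved that $v$ is submodular when $\bm a\ge\bm0$ and there are no upper bounds. G\'omez and Han \cite{GH} reduced every instance of \eqref{eq:intro} to binary submodular minimization, and solved the reduced problem by generating cuts from an exponential family. These results establish polynomial solvability, but they do not give a model of polynomial size that can be passed to a solver or embedded in a larger mixed-integer program. Submodularity alone cannot give one, since some matroid polytopes have only exponential linear formulations \cite{Rothvoss}.

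The convexification of \eqref{eq:intro} has therefore been studied directly. Wei et al.\ \cite{Wei} reduce it to the description of a polytope whose vertices are the inverses of the principal submatrices of $\bm Q$. For Stieltjes matrices, Liu et al.\ \cite{Liu} describe the relevant relaxation of that polytope by $n^2$ polymatroid inequalities for each of the $n!$ permutations. They obtain a semidefinite program of exponential size that is exact when $\bm a$ has one sign. Compact conic formulations are available for tridiagonal matrices \cite{LFGK} and for other structured matrices \cite{Choi}. We are not aware of an earlier exact linear formulation of polynomial size for general Stieltjes matrices.

Several ingredients used below are classical. Optimality conditions turn a quadratic objective into a linear one \cite{VN}, and Xu et al.\ \cite{Xu} use coordinate-wise optimality to strengthen problems with indicators. Multiplying valid inequalities by $z_k$ and $1-z_k$ is the first level of the reformulation-linearization technique (RLT) \cite{SA}. Compact descriptions of particular polymatroids are known in queueing \cite{BPT} and in auction design \cite{Alaei}. The new point is that one round of RLT, applied to the optimality conditions of \eqref{eq:intro}, is already exact.

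\subsection*{Contributions} This paper has three contributions.

\subsubsection*{1. We show that if $\bm a\ge\bm0$, $\bm\ell\le\bm0$ and $\bm u\ge\bm Q^{-1}\bm a$, then \eqref{eq:intro} is equivalent to a linear program with $n^2+n$ variables}\ \\

The linear program is
\begin{equation}\label{eq:LP}
\begin{aligned}
\min_{\bm z\in[0,1]^n,\ \bm Y\in\R^{n\times n}}\ &\bm d^\top\bm z-\tfrac12\sum_{j=1}^na_jY_{jj}\\
\text{s.t. }\ &\bm Q\bm Y\le\bm a\bm z^\top,\qquad Y_{jk}\le Y_{jj}\quad\forall j\ne k,
\end{aligned}
\end{equation}
where the matrix inequality is entrywise. It yields an extended formulation of $\set H$, and every level set of an optimal $\bm z$ is an optimal support. This covers the class solved in \cite{AG,Liu}, with neither submodular minimization nor conic constraints. We also describe the polyhedron of \cite{Liu} with $\bigO{n^3}$ inequalities.

\subsubsection*{2. We give an exact linear formulation of size $\bigO{4^qn^2}$ for arbitrary signs and bounds}\ \\

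Here $q$ is the number of variables whose sign, or position relative to their bounds, is not settled by two convex quadratic programs. The size is polynomial if $q=\bigO{\log n}$. We do not obtain a polynomial bound for all instances of \eqref{eq:intro}.

\subsubsection*{3. We show that the sign condition on $\bm Q$ cannot be dropped for even one pair of entries}\ \\

If a single pair $Q_{ij}=Q_{ji}$ is positive, then \eqref{eq:intro} is NP-hard and $\set H$ may require $2^{\Omega(n/\log n)}$ inequalities, even when $\bm Q$ is arbitrarily close to the identity. In particular, the bipartiteness condition under which \cite{GH} proves polynomial solvability cannot be relaxed by one edge, unless $\mathrm P=\mathrm{NP}$.

\subsection*{Outline} In \S\ref{sec:prelim} we fix notation and state the known results that we use. In \S\ref{sec:app} we describe two inference problems covered by the results. In \S\ref{sec:LP} we prove that \eqref{eq:LP} is exact and derive its consequences. In \S\ref{sec:general} we treat general signs and bounds. In \S\ref{sec:hard} we prove the hardness results, and \S\ref{sec:conclusion} concludes.

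\section{Preliminaries}\label{sec:prelim}

\subsection{M-matrices: definitions and notations}
Let $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. The characteristic vector of $S\subseteq[n]$ is $\bm e^S$, and $\diag(\bm Y)$ is the vector of diagonal entries of $\bm Y$. Inequalities between vectors or matrices are entrywise, and $\wedge$ and $\vee$ denote the entrywise minimum and maximum.

A square matrix is a \emph{nonsingular M-matrix} if its off-diagonal entries are nonpositive and it has a nonnegative inverse. Every principal submatrix of such a matrix is again a nonsingular M-matrix, and the symmetric ones are exactly the Stieltjes matrices \cite[Chapter~6]{BP}.

For Stieltjes $\bm Q$ and a nonempty, possibly unbounded box $[\bm l,\bm h]$, let $\bm x[\bm l,\bm h]$ be the unique minimizer of $f$ over the box.

\begin{lemma}[Topkis \cite{Topkis}]\label{lem:iso}
If $\bm l\le\bm l'$ and $\bm h\le\bm h'$, then $\bm x[\bm l,\bm h]\le\bm x[\bm l',\bm h']$.
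\end{lemma}
\begin{proof}
Call the two minimizers $\bm x$ and $\bm x'$. Then $\bm x\wedge\bm x'$ lies in the first box, $\bm x\vee\bm x'$ lies in the second, and $f(\bm x\wedge\bm x')+f(\bm x\vee\bm x')\le f(\bm x)+f(\bm x')$ by submodularity of $f$. Uniqueness gives $\bm x\wedge\bm x'=\bm x$.
\end{proof}

\subsection{Lov\'asz extensions and extended formulations}
Let $g$ be a scalar-, vector- or matrix-valued function on $\{0,1\}^n$. Given $\bm z\in[0,1]^n$, relabel the indices so that $z_1\ge\dots\ge z_n$, and put $z_0=1$ and $z_{n+1}=0$. The \emph{Lov\'asz extension} \cite{Lovasz} of $g$ is
\begin{equation}\label{eq:lovasz}
g^L(\bm z)=\sum_{k=0}^n(z_k-z_{k+1})\,g(\bm e^{[k]}).
\end{equation}
Thus $(\bm z,g^L(\bm z))$ is a convex combination of the points $(\bm e^{[k]},g(\bm e^{[k]}))$. The sets $[k]$ with positive weight are the \emph{level sets} $\{i:z_i\ge\lambda\}$, $\lambda\in(0,1]$.

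A \emph{linear formulation} of a polyhedron $\set K$ is a linear system whose solution set projects onto $\set K$. Its \emph{size} is its number of inequalities, and $\xc(\set K)$ is the least possible size. A \emph{slack matrix} of $\set K$ records the slacks of finitely many valid inequalities at finitely many points of $\set K$. The \emph{nonnegative rank} of a matrix is the least number of nonnegative rank-one matrices that sum to it.

\begin{lemma}[Yannakakis \cite{Yannakakis}; see also {\cite[Theorem~1]{BFPS}}]\label{lem:yan}
Every slack matrix of $\set K$ has nonnegative rank at most $\xc(\set K)+1$. If $\set K$ is a polytope of positive dimension, then its facet-vertex slack matrix has nonnegative rank $\xc(\set K)$.
\end{lemma}

\section{Applications in MRF inference}\label{sec:app}

\subsection{Sparse MRF inference}
Consider a graph with edge set $\set E$, observations $\bm b\in\R^n$, and weights $w_i>0$ and $c_{ij}\ge0$. The sparse Gaussian MRF estimator \cite{GH,Liu} minimizes
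\[
\sum_{i=1}^nw_i(x_i-b_i)^2+\sum_{[i,j]\in\set E}c_{ij}(x_i-x_j)^2+\bm d^\top\bm z
\]
under the indicator constraints of \eqref{eq:intro}. The Hessian $\bm Q$ is Stieltjes, $a_i=2w_ib_i$, and $\bm Q\bm1=2\bm w$. If the data are nonnegative, as for intensities or counts, then $\bm a\ge\bm0$ and $\bm Q^{-1}\bm a\le(\max_ib_i)\bm1$. \emph{Hence, for all bounds $\ell_i\le0$ and $u_i\ge\max_jb_j$ and on every graph, the estimator is computed by \eqref{eq:LP}.} The constraint matrix has $\bigO{n(n+|\set E|)}$ nonzero entries.

\subsection{A common support for many signals}\label{sec:common}
For a binary vector $\bm z$ with support $S$, let $\bm W(\bm z)$ be the $n\times n$ matrix that equals $\bm Q_{SS}^{-1}$ on $S\times S$ and is zero elsewhere. Suppose that $\bm z$ is chosen before a random vector $\bm a$ is observed, and that $\bm x$ is chosen afterwards without bounds. The expected cost is
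\begin{equation}\label{eq:common}
\bm d^\top\bm z-\tfrac12\langle\bm\Sigma,\bm W(\bm z)\rangle,\qquad\text{where }\bm\Sigma=\mathbb E[\bm a\bm a^\top].
\end{equation}
\emph{Corollary~\ref{cor:polytope} shows that minimizing \eqref{eq:common} is a linear program of size $\bigO{n^3}$ whenever $\bm\Sigma\ge\bm0$.} The number of scenarios is irrelevant, and the individual scenarios may have mixed signs.

\section{Equivalence with linear programming}\label{sec:LP}

\subsection{The exact formulation}
We first allow $\bm Q$ to be any nonsingular M-matrix, and we assume $\bm a\ge\bm0$. For binary $\bm z$ let $\bm x(\bm z)=\bm W(\bm z)\bm a$. The feasible region of \eqref{eq:LP} is
\[
\set P(\bm a)=\{(\bm z,\bm Y)\in[0,1]^n\times\R^{n\times n}:\ \bm Q\bm Y\le\bm a\bm z^\top,\ Y_{jk}\le Y_{jj}\ \forall j\ne k\}.
\]

\begin{lemma}\label{lem:feasible}
For binary $\bm z$, one has $\bm x(\bm z)\ge\bm0$ and $\bm Q\bm x(\bm z)\le\bm a$. The matrix $\bm Y=\bm x(\bm z)\bm z^\top$ satisfies $(\bm z,\bm Y)\in\set P(\bm a)$ and $\diag(\bm Y)=\bm x(\bm z)$.
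\end{lemma}
\begin{proof}
Let $\bm x=\bm x(\bm z)$, which is nonnegative because $\bm W(\bm z)\ge\bm0$. If $z_j=1$, then $(\bm Q\bm x)_j=a_j$. If $z_j=0$, then $(\bm Q\bm x)_j=\sum_{i\ne j}Q_{ji}x_i\le0\le a_j$. Hence $\bm Q\bm x\bm z^\top\le\bm a\bm z^\top$. Finally, $Y_{jk}=x_jz_k\le x_j=x_jz_j=Y_{jj}$.
\end{proof}

The next theorem is the main step. It shows that the constraints of $\set P(\bm a)$, which do not refer to any ordering of the variables, imply the polymatroid inequalities of every ordering.

\begin{theorem}\label{thm:greatest}
Let $\bm Q$ be a nonsingular M-matrix, $\bm a\ge\bm0$ and $\bm z\in[0,1]^n$. Every $\bm Y$ with $(\bm z,\bm Y)\in\set P(\bm a)$ satisfies $\diag(\bm Y)\le\bm x^L(\bm z)$, and equality holds for some such $\bm Y$.
\end{theorem}
\begin{proof}
Equality is attained by combining the points of Lemma~\ref{lem:feasible} with the weights in \eqref{eq:lovasz}.

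To prove the inequality, relabel the indices so that $z_1\ge\dots\ge z_n$, and fix $k\in[n]$. Let $\bm h^\top$ be the $k$-th row of $\bm W(\bm e^{[k]})$. Then $\bm h\ge\bm0$ and $\bm h$ is supported on $[k]$. The vector $\bm r=\bm Q^\top\bm h$ satisfies
\begin{equation}\label{eq:signs}
r_j=0\ \ (j<k),\qquad r_k=1,\qquad r_j=\sum_{i\le k}h_iQ_{ij}\le0\ \ (j>k).
\end{equation}
Let $\bm y$ be the $k$-th column of $\bm Y$. By feasibility, $\bm Q\bm y\le z_k\bm a$, and $\bm y\le\diag(\bm Y)$ with equality in coordinate $k$. Therefore
\begin{equation}\label{eq:upper}
\bm r^\top\diag(\bm Y)\le\bm r^\top\bm y=\bm h^\top\bm Q\bm y\le z_k\,\bm h^\top\bm a.
\end{equation}

Next we evaluate $\bm r^\top\bm x(\bm e^{[m]})$ for $0\le m\le n$. If $m<k$, then it is zero because the two vectors have disjoint supports. If $m\ge k$, then $\bm Q\bm x(\bm e^{[m]})$ agrees with $\bm a$ on $[m]\supseteq[k]$, so the value is $\bm h^\top\bm a$. By \eqref{eq:lovasz},
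\begin{equation}\label{eq:equal}
\bm r^\top\bm x^L(\bm z)=\sum_{m=k}^n(z_m-z_{m+1})\,\bm h^\top\bm a=z_k\,\bm h^\top\bm a.
\end{equation}
Put $\bm\delta=\diag(\bm Y)-\bm x^L(\bm z)$. Subtracting \eqref{eq:equal} from \eqref{eq:upper} and using \eqref{eq:signs} gives $\delta_k\le\sum_{j>k}|r_j|\delta_j$. Such an inequality holds for each $k$, so induction on $k=n,n-1,\dots,1$ yields $\bm\delta\le\bm0$.
\end{proof}

\begin{theorem}\label{thm:LP}
Let $\bm Q$ be a Stieltjes matrix, $\bm a\ge\bm0$, $\bm\ell\le\bm0$ and $\bm u\ge\bm Q^{-1}\bm a$. Then
\begin{equation}\label{eq:hull}
\set H=\big\{(\bm z,t):\ \exists\,\bm Y\text{ with }(\bm z,\bm Y)\in\set P(\bm a),\ t\ge-\tfrac12\bm a^\top\diag(\bm Y)\big\}.
\end{equation}
For every $\bm d$, problems \eqref{eq:intro} and \eqref{eq:LP} have the same optimal value. If $(\bm z^*,\bm Y^*)$ is optimal for \eqref{eq:LP} and $S$ is any level set of $\bm z^*$, then $(\bm x(\bm e^S),\bm e^S)$ is optimal for \eqref{eq:intro}.
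\end{theorem}
\begin{proof}
For binary $\bm z$, the point $\bm x(\bm z)$ minimizes $f$ among the vectors that vanish where $\bm z$ does. By Lemma~\ref{lem:feasible} and $\bm Q^{-1}\ge\bm0$, we have $\bm0\le\bm x(\bm z)\le\bm Q^{-1}\bm a$, so this point satisfies the bounds. Thus $v(\bm z)=-\frac12\bm a^\top\bm x(\bm z)$.

By Theorem~\ref{thm:greatest} and $\bm a\ge\bm0$, the right-hand side of \eqref{eq:hull} equals $\{(\bm z,t):\bm z\in[0,1]^n,\ t\ge v^L(\bm z)\}$. This set is contained in $\set H$ by \eqref{eq:lovasz}. It contains the points that define $\set H$, and it is convex because it is a projection of a polyhedron. This proves \eqref{eq:hull} and the equality of the optimal values.

Finally, the optimal value $v^L(\bm z^*)+\bm d^\top\bm z^*$ is an average, with positive weights, of the values $v(\bm e^S)+\bm d^\top\bm e^S$ over the level sets $S$ of $\bm z^*$. None of these values is below the optimum, so all of them equal it.
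\end{proof}

The case $\bm a\le\bm0$ follows by replacing $\bm x$ with $-\bm x$. The proof does not use the submodularity of $v$. Instead it recovers that property, since it shows that $v^L$ is convex.

\begin{example}
Let $\bm Q=\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$ and $\bm a=\bm1$. The constraints on the second column of $\bm Y$ give $Y_{22}\le z_2$. Those on the first give $2Y_{11}\le z_1+Y_{21}\le z_1+Y_{22}$. Hence $t\ge-\frac14z_1-\frac34z_2$. Since $v(1,0)=-\frac14$ and $v(1,1)=-1$, this is the polymatroid inequality of the ordering $(1,2)$. Exchanging the columns gives that of $(2,1)$.
\end{example}

\begin{remark}
The level sets of $\bm z$ do not depend on $\bm Q$ or $\bm a$, and they inherit constraints of the form $z_i\le z_j$. Hence the formulation stays exact under such constraints. It also stays exact when several problems share the vector $\bm z$, with one matrix $\bm Y$ for each problem.
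\end{remark}

\subsection{Implications for Stieltjes polytopes and extreme bases}
Liu et al.\ \cite{Liu} study the relaxation
\[
\set Z^{\le}=\conv\{(\bm z,\bm W)\in\{0,1\}^n\times\R^{n\times n}:\ \bm W\le\bm W(\bm z)\}
\]
of the Stieltjes polytope, and show that the polymatroid inequalities of all permutations define facets of it.

\begin{corollary}\label{cor:polytope}
For every nonsingular M-matrix $\bm Q$, a pair $(\bm z,\bm W)$ belongs to $\set Z^{\le}$ if and only if there are matrices $\bm Y^1,\dots,\bm Y^n$ such that
\[
(\bm z,\bm Y^i)\in\set P(\bm e^{\{i\}})\quad\text{and}\quad W_{ji}\le Y^i_{jj}\qquad\forall i,j\in[n].
\]
In particular, $\xc(\set Z^{\le})=\bigO{n^3}$.
\end{corollary}
\begin{proof}
The $i$-th column of $\bm W(\bm z)$ is the vector $\bm x(\bm z)$ for $\bm a=\bm e^{\{i\}}$. By Theorem~\ref{thm:greatest}, the system projects onto $\{(\bm z,\bm W):\bm z\in[0,1]^n,\ \bm W\le\bm W^L(\bm z)\}$. This set is convex, contains the points that define $\set Z^{\le}$, and is contained in $\set Z^{\le}$ by \eqref{eq:lovasz}.
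\end{proof}

Dualizing \eqref{eq:LP} gives a min--max theorem. Let $\set D$ be the set of tuples $(\bm p^1,\dots,\bm p^n)$ of nonnegative vectors such that
\[
\sum_{k=1}^n\bm p^k=\bm Q^{-1}\bm a\qquad\text{and}\qquad(\bm Q\bm p^k)_j\le0\quad\forall j\ne k.
\]

\begin{corollary}\label{cor:dual}
Under the assumptions of Theorem~\ref{thm:LP}, the optimal value of \eqref{eq:intro} equals
\[
\max_{(\bm p^1,\dots,\bm p^n)\in\set D}\ \sum_{k=1}^n\min\big\{0,\ d_k-\tfrac12\bm a^\top\bm p^k\big\}.
\]
\end{corollary}
\begin{proof}
Give the $k$-th column of $\bm Q\bm Y\le\bm a\bm z^\top$ the multiplier $\frac12\bm p^k\ge\bm0$, and give $Y_{jk}\le Y_{jj}$ the multiplier $\frac12\nu_{jk}\ge0$. The dual constraints are $(\bm Q\bm p^k)_j+\nu_{jk}=0$ for $j\ne k$ and $(\bm Q\bm p^j)_j-\sum_{k\ne j}\nu_{jk}=a_j$. Eliminating $\bm\nu$ gives $\set D$. Minimizing the remaining terms $\sum_kz_k(d_k-\frac12\bm a^\top\bm p^k)$ over $\bm z\in[0,1]^n$ gives the objective.
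\end{proof}

\begin{remark}
For any ordering, the increments $\bm p^k=\bm x(\bm e^{[k]})-\bm x(\bm e^{[k-1]})$ of the solution path of \cite{GH} form a point of $\set D$. The numbers $-\frac12\bm a^\top\bm p^k$ are the entries of the corresponding extreme base. Thus the dual program optimizes over all solution paths at once.
\end{remark}

\section{General signs and bounds}\label{sec:general}
In this section $\bm Q$ is Stieltjes and $\bm a,\bm\ell,\bm u$ are arbitrary. The function $\bm a^\top\bm x$ need not be monotone in $\bm x$, so we replace the argument of Theorem~\ref{thm:greatest} by one that uses the symmetry of $\bm Q$.

\subsection{Exceptional variables and patterns}
Define
\begin{gather*}
\underline{\bm x}=\bm x[\bm\ell\wedge\bm0,\bm u\wedge\bm0],\qquad
\overline{\bm x}=\bm x[\bm\ell\vee\bm0,\bm u\vee\bm0],\\
\psi_j(\bm x)=\Big(a_j-\sum_{i\ne j}Q_{ji}x_i\Big)\Big/Q_{jj}.
\end{gather*}
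By Lemma~\ref{lem:iso}, the optimal $\bm x$ for every binary $\bm z$ lies in $[\underline{\bm x},\overline{\bm x}]$. The function $\psi_j$ is nondecreasing, and $\nabla_jf(\bm x)=Q_{jj}(x_j-\psi_j(\bm x))$.

\begin{definition}
An index $j$ is \emph{positive} if $\max\{0,\ell_j\}\le\psi_j(\underline{\bm x})$ and $\psi_j(\overline{\bm x})\le u_j$. It is \emph{negative} if it is not positive, $\ell_j\le\psi_j(\underline{\bm x})$, and $\psi_j(\overline{\bm x})\le\min\{0,u_j\}$. All other indices are \emph{exceptional}, and $q$ denotes their number.
\end{definition}

For instance, if $\bm\ell=\bm0$ and $\bm u=\bm\infty$, then $j$ is exceptional exactly when $a_j<0$.

\begin{theorem}\label{thm:general}
For every Stieltjes matrix $\bm Q$ and all $\bm a,\bm\ell,\bm u$, the polyhedron $\set H$ has a linear formulation of size $\bigO{4^qn^2}$.
\end{theorem}

A \emph{pattern} $\omega$ assigns one of four states to each exceptional index $j$:
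\begin{itemize}
\item \emph{off}: $z_j=0$ and $x_j=0$;
\item \emph{lower}: $z_j=1$ and $x_j=\ell_j$, allowed only if $\ell_j\in[\underline x_j,\overline x_j]$;
\item \emph{upper}: $z_j=1$ and $x_j=u_j$, allowed only if $u_j\in[\underline x_j,\overline x_j]$;
\item \emph{interior}: $z_j=1$ and $\ell_j\le x_j\le u_j$.
\end{itemize}
Label the other indices $1,\dots,m$. As in \cite{GH}, we complement the indicators of the nonpositive variables: let $s_j=z_j$ if $j$ is positive and $s_j=1-z_j$ if $j$ is negative. For a fixed pattern, $\bm z=\bm z(\bm s)$ is an affine function of $\bm s$. For binary $\bm s$, let $\bm x^\omega(\bm s)$ minimize $f$ subject to the pattern and the bounds imposed by $\bm z(\bm s)$. Clearly $f(\bm x^\omega(\bm s))\ge v(\bm z(\bm s))$.

\begin{lemma}\label{lem:pattern}
Let $\bm x=\bm x^\omega(\bm s)$ and $j\in[m]$. Then $x_j\ge0\ge\nabla_jf(\bm x)$ if $j$ is positive, $x_j\le0\le\nabla_jf(\bm x)$ if $j$ is negative, and $\nabla_jf(\bm x)=0$ if $z_j=1$. Moreover, $\bm x^\omega(\bm s)$ is nondecreasing in $\bm s$.
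\end{lemma}
\begin{proof}
In the box that defines $\overline{\bm x}$, set $x_i=\overline x_i$ for each coordinate $i$ that the pattern fixes. The minimizer is still $\overline{\bm x}$, and Lemma~\ref{lem:iso} gives $\bm x\le\overline{\bm x}$. Likewise $\bm x\ge\underline{\bm x}$.

For positive $j$ it follows that $\psi_j(\bm x)$ is nonnegative and lies in $[\ell_j,u_j]$. If $z_j=1$, then $x_j=\psi_j(\bm x)\ge0$ and $\nabla_jf(\bm x)=0$. If $z_j=0$, then $x_j=0$ and $\nabla_jf(\bm x)=-Q_{jj}\psi_j(\bm x)\le0$. The negative case is symmetric.

Consequently, $\bm x$ still satisfies the KKT conditions if, for each $j\in[m]$ with $z_j=1$, we replace $[\ell_j,u_j]$ by $[0,\infty)$ when $j$ is positive and by $(-\infty,0]$ when $j$ is negative. The endpoints of the new box are nondecreasing in $\bm s$, so Lemma~\ref{lem:iso} gives the last claim.
\end{proof}

\subsection{The formulation for one pattern}
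Fix $\omega$ and substitute the coordinates that it fixes. In this subsection $\bm x$ denotes the remaining coordinates, and we reuse the symbols $\bm Q$ and $\bm a$ to write $f(\bm x)=c+\frac12\bm x^\top\bm Q\bm x-\bm a^\top\bm x$. Let $\bm A\bm x\le\bm b$ denote the system
\begin{align*}
&x_j\ge0,&&(\bm Q\bm x)_j\le a_j&&\text{for positive }j,\\
&x_j\le0,&&(\bm Q\bm x)_j\ge a_j&&\text{for negative }j,\\
&\ell_j\le x_j\le u_j,&&(\bm Q\bm x)_j=a_j&&\text{for interior }j,
\end{align*}
with infinite bounds omitted. Let $\set R_\omega$ be the set of pairs $(\bm z(\bm s),t)$, $\bm s\in[0,1]^m$, for which there exist $\bm x,\bm y^1,\dots,\bm y^m$ with
\begin{equation}\label{eq:RLT}
\begin{aligned}
&\bm A\bm x\le\bm b,\qquad t\ge c-\tfrac12\bm a^\top\bm x,\\
&\bm A\bm y^k\le s_k\bm b,\qquad\bm A(\bm x-\bm y^k)\le(1-s_k)\bm b\qquad\forall k\in[m],\\
&y^k_k=x_k\ \text{ for positive }k,\qquad y^k_k=0\ \text{ for negative }k.
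\end{aligned}
\end{equation}

\begin{proposition}\label{prop:inside}
For every pattern $\omega$, one has $\set R_\omega\subseteq\set H$.
\end{proposition}
\begin{proof}
Take a solution of \eqref{eq:RLT} and relabel so that $s_1\ge\dots\ge s_m$. Set $s_0=1$, $\bm y^0=\bm x$, $s_{m+1}=0$ and $\bm y^{m+1}=\bm0$. The second line of \eqref{eq:RLT} then holds for $0\le k\le m+1$. Put $\bm r^k=s_k\bm a-\bm Q\bm y^k$ for these $k$, and for $0\le k\le m$ put
\[
\Delta_k=s_k-s_{k+1},\qquad\bm x^k=\bm x^\omega(\bm e^{[k]}),\qquad\bm\mu^k=\bm Q\bm x^k-\bm a.
\]
The $\Delta_k$ are convex multipliers with $\bm s=\sum_k\Delta_k\bm e^{[k]}$, and $f(\bm x^k)\ge v(\bm z(\bm e^{[k]}))$. It therefore suffices to prove that $c-\frac12\bm a^\top\bm x\ge\sum_k\Delta_kf(\bm x^k)$.

Since $\bm Q$ is symmetric and $2(f(\bm x^k)-c)=(\bm\mu^k-\bm a)^\top\bm x^k$, every vector $\bm\xi$ satisfies
\[
-\bm a^\top\bm\xi-2\Delta_k(f(\bm x^k)-c)=(\bm\mu^k)^\top(\bm\xi-\Delta_k\bm x^k)+(\bm x^k)^\top(\Delta_k\bm a-\bm Q\bm\xi).
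\]
Taking $\bm\xi=\bm y^k-\bm y^{k+1}$ and summing over $k$, we get
\[
2\Big(c-\tfrac12\bm a^\top\bm x-\sum_{k=0}^m\Delta_kf(\bm x^k)\Big)=\sum_j(U_j+V_j),
\]
where
\[
U_j=\sum_{k=0}^m\mu_j^k\big(y_j^k-y_j^{k+1}-\Delta_kx_j^k\big),\qquad
V_j=\sum_{k=0}^mx_j^k\big(r_j^k-r_j^{k+1}\big).
\]
We show that $U_j\ge0$ and $V_j\ge0$ by summation by parts. By Lemma~\ref{lem:pattern}, $\bm x^0\le\dots\le\bm x^m$. Since the off-diagonal entries of $\bm Q$ are nonpositive,
\begin{equation}\label{eq:mono}
x_j^k=x_j^{k-1}\quad\Longrightarrow\quad\mu_j^k\le\mu_j^{k-1}.
\end{equation}

\smallskip\noindent$\bullet$ \emph{Case 1: $j$ is positive.} Here $x_j^k=0$ for $k<j$, and $\mu_j^k=0$ for $k\ge j$. Using $y_j^0=y_j^j=x_j$ and $\bm r^{m+1}=\bm0$, we obtain
\[
U_j=\sum_{k=1}^{j-1}(\mu_j^{k-1}-\mu_j^k)(x_j-y_j^k),\qquad
V_j=\sum_{k=1}^m(x_j^k-x_j^{k-1})\,r_j^k.
\]
In each product the first factor is nonnegative by \eqref{eq:mono} or by monotonicity, and the second is nonnegative by \eqref{eq:RLT}.

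\smallskip\noindent$\bullet$ \emph{Case 2: $j$ is negative.} Here $\mu_j^k=0$ for $k<j$, and $x_j^k=0$ for $k\ge j$. Using $y_j^j=y_j^{m+1}=0$ and $x_j^m=0$, we obtain
\[
U_j=\sum_{k=j+1}^m(\mu_j^{k-1}-\mu_j^k)(-y_j^k),\qquad
V_j=\sum_{k=1}^m(x_j^k-x_j^{k-1})(r_j^k-r_j^0).
\]
All factors are again nonnegative, since $r_j^k-r_j^0=(\bm Q(\bm x-\bm y^k))_j-(1-s_k)a_j$.

\smallskip\noindent$\bullet$ \emph{Case 3: $j$ is interior.} Here $r_j^k=0$ for all $k$, so $V_j=0$. Let $\alpha_k=\max\{\mu_j^k,0\}$ and $\beta_k=\max\{-\mu_j^k,0\}$. By the KKT conditions, $\alpha_k>0$ implies $x_j^k=\ell_j$, and $\beta_k>0$ implies $x_j^k=u_j$. If $\alpha_k>0$ and $k\ge1$, then also $x_j^{k-1}=\ell_j$, so \eqref{eq:mono} shows that $\alpha_k$ is nonincreasing in $k$. Symmetrically, $\beta_k$ is nondecreasing. Hence
\begin{align*}
U_j={}&\alpha_m(x_j-\ell_j)+\sum_{k=1}^m(\alpha_{k-1}-\alpha_k)\big(x_j-y_j^k-(1-s_k)\ell_j\big)\\
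&+\beta_0(u_j-x_j)+\sum_{k=1}^m(\beta_k-\beta_{k-1})\big(s_ku_j-y_j^k\big),
\end{align*}
which is nonnegative by \eqref{eq:RLT}. If a bound is infinite, then its multipliers vanish and the corresponding line is absent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\bm z$ be binary and let $\bm x$ be optimal for it. Choose the pattern $\omega$ that describes $(\bm x,\bm z)$, using the state interior only where $\ell_j<x_j<u_j$. This pattern is allowed because $\underline{\bm x}\le\bm x\le\overline{\bm x}$, and $\bm x=\bm x^\omega(\bm s)$ for the corresponding $\bm s$. In the remaining coordinates, Lemma~\ref{lem:pattern} and the KKT conditions give $\bm A\bm x\le\bm b$ and $\bm x^\top\nabla f(\bm x)=0$. Hence $v(\bm z)=c-\frac12\bm a^\top\bm x$, and the vectors $\bm y^k=s_k\bm x$ satisfy \eqref{eq:RLT}. Thus $(\bm z,t)\in\set R_\omega$ for all $t\ge v(\bm z)$.

Together with Proposition~\ref{prop:inside}, this gives $\set H=\conv\bigcup_\omega\set R_\omega$. There are at most $4^q$ nonempty sets $\set R_\omega$. They have the same recession cone, and each has a formulation of size $\bigO{n^2}$. Balas' formulation \cite{Balas} of the convex hull of such a union takes one scaled copy of each system and one additional inequality per copy, which gives the stated size.
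\end{proof}

\section{Hardness with one positive entry}\label{sec:hard}
We now let $\bm Q$ be positive definite but not Stieltjes. G\'omez and Han \cite[Theorem~3]{GH} show that \eqref{eq:intro} remains polynomially solvable if contracting the negative edges in the graph of $\bm Q$ leaves a bipartite graph. A single positive edge can violate this condition by becoming a loop. In binary quadratic minimization such an edge is harmless: one fixes an endpoint and solves two minimum cut problems. With indicator variables it is not.

\begin{theorem}\label{thm:hard}
Fix a rational $\varepsilon\in(0,1)$. Consider the instances of \eqref{eq:intro} with $\bm a>\bm0$, $\bm d\ge\bm0$, $\bm\ell=-\bm\infty$, $\bm u=\bm\infty$ and $\|\bm Q-\bm I\|_2\le\varepsilon$, in which exactly one pair $i<j$ has $Q_{ij}>0$.
\begin{enumerate}
\item Solving these instances is NP-hard.
\item For infinitely many $n$, one of them has $\xc(\set H)\ge2^{\Omega(n/\log n)}$.
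\end{enumerate}
Both statements also hold with $\bm\ell=\bm0$.
\end{theorem}

The idea is to use the one positive entry to force $m$ pairs of binary variables to be complementary, each pair at its own scale. Let $G=([m],\set E)$ be a graph, with each edge written as a pair $(i,j)$, $i<j$. Put $\rho=\varepsilon/2$, $\kappa=1/(1-\rho^2)$, $\theta=\rho/4$ and $\beta_i=\theta^i$. For $\bm y,\bm w\in\R^m$ write $A=1+\bm\beta^\top\bm y$ and $B=1+\bm\beta^\top\bm w$, and define
\begin{align*}
F(\bm y,\bm w,\sigma,\tau)={}&\tfrac12(\sigma^2+\tau^2)+\rho\sigma\tau-A\sigma-B\tau\\
&-\kappa(1+\rho)\sum_{i\ne j}\beta_i\beta_jy_iw_j-\sum_{(i,j)\in\set E}y_iw_j.
\end{align*}
The only product of two distinct variables with a positive coefficient is $\sigma\tau$. Let $F_0(\bm y,\bm w)=\min_{\sigma,\tau\in\R}F(\bm y,\bm w,\sigma,\tau)$.

\begin{lemma}\label{lem:gadget}
There is an affine function $L$, computable in polynomial time, such that $\Phi=F_0+L$ has the following property on $\{0,1\}^{2m}$. If $\bm y$ is the characteristic vector of a stable set of $G$ and $\bm w=\bm1-\bm y$, then $\Phi=0$. Otherwise $\Phi\ge\gamma$, where $\gamma=\rho\theta^{2m}/6$.
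\end{lemma}
\begin{proof}
The minimum is attained at $\sigma=\kappa(A-\rho B)$ and $\tau=\kappa(B-\rho A)$. There the first line of $F$ equals $-\frac\kappa2(A+B)^2+\kappa(1+\rho)AB$. The terms $y_iw_j$ with $i\ne j$ in $\kappa(1+\rho)AB$ cancel the first sum in the second line of $F$.

Let $\bm\delta=\bm y+\bm w-\bm1$. Then $A+B$ and $\bm\beta^\top\bm\delta$ differ by a constant, and $2y_iw_i=\delta_i^2+\delta_i$ at binary points. Hence, for a suitable affine $L$, all binary points satisfy
\[
\Phi=\frac\kappa2\Big[(1+\rho)\sum_{i=1}^m\beta_i^2\delta_i^2-(\bm\beta^\top\bm\delta)^2\Big]+\sum_{(i,j)\in\set E}y_i(1-w_j).
\]
If $\bm\delta=\bm0$, then $\Phi$ counts the edges inside the support of $\bm y$. Otherwise let $i$ be the first index with $\delta_i\ne0$. Then $|\bm\beta^\top\bm\delta|\le\beta_i/(1-\theta)$. Since $\rho<\frac12$, we have $(1-\theta)^{-2}\le(1-\rho/2)^{-1}\le1+2\rho/3$. The bracket is therefore at least $\rho\beta_i^2/3$, and $\Phi\ge\gamma$.
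\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\bm\xi=(\bm y,\bm w)$ and $n=2m+2$. For a large integer $D$, take
\[
f=\tfrac12D^2\|\bm\xi\|^2-D^2\bm1^\top\bm\xi+F(\bm\xi,\sigma,\tau),
\]
viewed as a function of $\bm x=(D\bm\xi,\sigma,\tau)$. Then $\bm a=(D\bm1,1,1)$. The matrix $\bm Q$ has unit diagonal, one off-diagonal pair equal to $\rho$, and all other entries in $[-3/D,0]$. Thus $\|\bm Q-\bm I\|_2\le\varepsilon$ once $D\ge3n/\rho$.

Set the indicators of $\sigma$ and $\tau$ to one, and let $\bm\zeta=(\bm\zeta',\bm\zeta'')$ be the indicators of $(\bm y,\bm w)$. Writing $\bm\xi=\bm\zeta+\bm h$ and completing the square gives
\[
v(\bm\zeta,1,1)+\tfrac12D^2\bm1^\top\bm\zeta=\min_{\bm h}\big\{\tfrac12D^2\|\bm h\|^2+F_0(\bm\zeta+\bm h):\ h_i=0\text{ if }\zeta_i=0\big\}.
\]
The coefficients of the quadratic $F_0$ are bounded by an absolute constant. Hence some $K=\bigO{m^2}$ bounds the norm of its Hessian and the norm of its gradient at every binary point. For $D^2\ge4K$, the function being minimized equals $F_0(\bm\zeta)$ at $\bm h=\bm0$ and is at least $F_0(\bm\zeta)-K\|\bm h\|+\frac14D^2\|\bm h\|^2$. With $L_D(\bm\zeta)=L(\bm\zeta)+\frac12D^2\bm1^\top\bm\zeta$, it follows that
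\begin{equation}\label{eq:approx}
\Phi(\bm\zeta)-K^2/D^2\le v(\bm\zeta,1,1)+L_D(\bm\zeta)\le\Phi(\bm\zeta).
\end{equation}
The minimizer satisfies $\|\bm h\|\le4K/D^2\le1$. Thus $\bm\xi\in[0,2]^{2m}$, and $A,B\in[1,2)$ because $\sum_i\beta_i<\frac17$. This gives $\sigma,\tau>0$, so \eqref{eq:approx} also holds with $\bm\ell=\bm0$.

\smallskip\noindent(1) Give $\sigma$ and $\tau$ zero fixed cost, so that their indicators may be set to one. Let the other fixed costs be the coefficients of $L_D(\bm\zeta)-\frac\gamma m\bm1^\top\bm\zeta'$. By Lemma~\ref{lem:gadget}, the minimum of $\Phi(\bm\zeta)-\frac\gamma m\bm1^\top\bm\zeta'$ over binary points is $-\frac\gamma m\alpha(G)$, where $\alpha(G)$ is the stability number. We can choose $D$ with polynomially many bits so that the conditions above hold, $\bm d\ge\bm0$, and $K^2/D^2<\gamma/m$. By \eqref{eq:approx}, the optimal value of \eqref{eq:intro} then determines $\alpha(G)$.

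\smallskip\noindent(2) G\"o\"os, Jain and Watson \cite{GJW} give an infinite family of graphs on $m$ vertices whose stable set polytopes have extension complexity $R\ge2^{\Omega(m/\log m)}$. Let $G$ be one of them. By Lemma~\ref{lem:gadget} there is an $M>0$, independent of $D$, such that $M\Phi(\bm\zeta)+b-\bm c^\top\bm\zeta'\ge0$ for every binary $\bm\zeta$ and every facet $\bm c^\top\bm y\le b$ of the stable set polytope. By \eqref{eq:approx}, the inequalities
\[
M\big(t+L_D(\bm\zeta)+K^2/D^2\big)+b-\bm c^\top\bm\zeta'\ge0
\]
are valid for the face of $\set H$ on which the indicators of $\sigma$ and $\tau$ equal one. Evaluate them at the points with $\bm\zeta=(\bm\zeta',\bm1-\bm\zeta')$, $\bm\zeta'$ stable, and $t=v(\bm\zeta,1,1)$. By Lemma~\ref{lem:yan}, the resulting slack matrix $\bm S_D$ has nonnegative rank at most $\xc(\set H)+1$.

As $D\to\infty$, \eqref{eq:approx} shows that $\bm S_D$ converges to the facet-vertex slack matrix of the stable set polytope, whose nonnegative rank is $R$. The matrices of nonnegative rank at most $R-1$ form a closed set, because the rank-one summands of a convergent sequence are bounded. Hence $\xc(\set H)\ge R-1$ for all large $D$.
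\end{proof}

\begin{remark}
The reduction uses numbers of exponential magnitude, so it does not establish NP-hardness in the strong sense. Part (2) is unconditional.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Stieltjes quadratic minimization with indicators, a linear term of one sign and nonbinding bounds is a linear program of quadratic size, on every graph and for every condition number. The exponentially many polymatroid inequalities used for this problem follow from two explicit families of constraints. One positive pair of off-diagonal entries makes the problem NP-hard and excludes compact linear formulations. For general signs and bounds our formulation is exponential in the number of exceptional variables. Whether $\set H$ has a linear formulation of polynomial size for every instance of \eqref{eq:intro} remains open.

\begin{thebibliography}{99}
\bibitem{Alaei} S. Alaei, H. Fu, N. Haghpanah, J. Hartline and A. Malekian. Bayesian optimal auctions via multi- to single-agent reduction. \emph{ACM Conference on Electronic Commerce}, 2012.
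\bibitem{AG} A. Atamt\"urk and A. G\'omez. Strong formulations for quadratic optimization with M-matrices and indicator variables. \emph{Mathematical Programming} 170, 2018.
\bibitem{Balas} E. Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Applied Mathematics} 89, 1998.
\bibitem{BP} A. Berman and R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{BPT} D. Bertsimas, I. C. Paschalidis and J. N. Tsitsiklis. Branching bandits and Klimov's problem: achievable region and side constraints. \emph{IEEE Transactions on Automatic Control} 40, 1995.
\bibitem{BFPS} G. Braun, S. Fiorini, S. Pokutta and D. Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Mathematics of Operations Research} 40, 2015.
\bibitem{Choi} S. Choi, S. Fattahi, A. G\'omez, S. Han and L. Lozano. Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815, 2026.
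\bibitem{GH} A. G\'omez and S. Han. Convex submodular minimization with indicator variables. arXiv:2209.13161, version of June 2025.
\bibitem{GJW} M. G\"o\"os, R. Jain and T. Watson. Extension complexity of independent set polytopes. \emph{SIAM Journal on Computing} 47, 2018.
\bibitem{Liu} P. Liu, A. Atamt\"urk, A. G\'omez and S. K\"u\c{c}\"ukyavuz. Polyhedral analysis of quadratic optimization problems with Stieltjes matrices and indicators. arXiv:2404.04236, 2024.
\bibitem{LFGK} P. Liu, S. Fattahi, A. G\'omez and S. K\"u\c{c}\"ukyavuz. A graph-based decomposition method for convex quadratic optimization with indicators. \emph{Mathematical Programming} 200, 2023.
\bibitem{Lovasz} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem{Rothvoss} T. Rothvo{\ss}. Some 0/1 polytopes need exponential size extended formulations. \emph{Mathematical Programming} 142, 2013.
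\bibitem{SA} H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics} 3, 1990.
\bibitem{Topkis} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research} 26, 1978.
\bibitem{VN} D. Vandenbussche and G. L. Nemhauser. A polyhedral study of nonconvex quadratic programs with box constraints. \emph{Mathematical Programming} 102, 2005.
\bibitem{Wei} L. Wei, A. Atamt\"urk, A. G\'omez and S. K\"u\c{c}\"ukyavuz. On the convex hull of convex quadratic optimization problems with indicators. \emph{Mathematical Programming} 204, 2024.
\bibitem{Xu} T. Xu, S. Fattahi, A. G\'omez and S. K\"u\c{c}\"ukyavuz. Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385, 2026.
\bibitem{Yannakakis} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences} 43, 1991.
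\end{thebibliography}

\end{document}
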